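# On the Consistency of Minimum Linking Distance Mapping: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of clones can be ordered by minimizing the total number of hybridization differences between successive clones. Xiong *et al.* (1996) showed that this method is strongly consistent when the clones have equal length and form a staircase with detectable overlaps between neighbors, and the sites of independent probes follow a homogeneous Poisson process. Their argument combines epi-convergence theory with an identifiability theorem proved elsewhere. This article proves both identifiability and strong consistency, under the same assumptions, in less than a page. The expected linking distance of any order equals a constant minus a positive multiple of the expected number of its links inside one random block of consecutive clones. The true order has the most links inside every such block, and only it and its reversal do so with probability one. The strong law of large numbers completes the proof.

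---

In a hybridization mapping experiment each clone receives a binary fingerprint, with one digit for each probe. Overlapping clones tend to have similar fingerprints. Cuticchia *et al.* (1992) therefore proposed arranging the library so that the sum of the Hamming distances between successive clones, the *total linking distance*, is as small as possible. Such a method should at least return the true order once enough probes have been used.

Xiong *et al.* (1996, Theorem 4) established this property. They recast the method as a constrained stochastic program and applied a theorem on epi-convergent functions. Two further ingredients, the identifiability of the order and an epi-convergent law of large numbers, are stated in their article with the proofs referred to Xiong (1993), which I have not seen.

The closest earlier argument that I know is that of Alizadeh *et al.* (1995), presented in textbook form by Setubal and Meidanis (1997, Chapter 5). It treats the same criterion for clones of equal length and Poisson probes, and compares Hamming distances with physical separations. Along these lines, the shortest proof that I can assemble from the literature has three steps:

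1. Compute the expected distance between two clones and check that it grows with their separation, strictly so until they cease to overlap.
2. Prove that for such distances the true order is the unique shortest path. This can be done by showing that it is the minimum spanning tree, as Wu *et al.* (2008) do for linkage maps.
3. Apply the law of large numbers.

The objective of this article is to remove the second step and the monotonicity check that feeds it. The expected distance is read as a constant minus a multiple of the probability that both clones fall in a certain random block. The optimization then reduces to the fact that $b\ge1$ items in a list form at most $b-1$ adjacent pairs. No spanning tree, exchange argument or induction is needed, and overlapping and nonoverlapping pairs are handled by one formula.

Several ingredients are old. Counting blocks is the classical way to connect consecutive ones with the traveling salesman problem (Wilkinson 1971; Alizadeh *et al.* 1995). Writing a matrix as a positive combination of pieces indexed by intervals is a known device for that problem (Christopher *et al.* 1996) and for seriation (Fogel *et al.* 2013). What I have not found elsewhere is identity (4) below, in which the sites of the probe supply such a decomposition with no further work.

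The block is illustrated in the EXAMPLE section. The assumptions and the identifiability theorem are stated under MODEL, and the argument is described in words under CONSISTENCY. The entire proof is contained in METHODS and RESULTS. Some extensions are given in the DISCUSSION.

## EXAMPLE

Suppose that a probe site can occupy any of seven positions, and that three clones detect sites at the positions
$$C_1=\{1,2,3\},\qquad C_2=\{3,4,5\},\qquad C_3=\{5,6,7\}.$$
A probe hybridizes to the clones that contain *some* of its sites. These need not be consecutive. A probe with sites at 1 and 7 contributes 2 to the linking distance of the true order $(1,2,3)$ and only 1 to that of the false order $(1,3,2)$. Thus an individual probe may favor a false map.

Consider instead the clones that contain *all* sites of the probe.

| Sites | Clones containing some site | Clones containing all sites |
|---|---|---|
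| 1, 7 | 1, 3 | none |
| 3, 5 | 1, 2, 3 | 2 |
| 3 | 1, 2 | 1, 2 |
| none | none | 1, 2, 3 |

The clones in the last column are always consecutive. They cannot be read from the data, but they determine the *expected* linking distance, as shown under METHODS.

## MODEL

**Binary fingerprinting:** The model is that of Xiong *et al.* (1996). Fix a library of $n\ge2$ clones. If the library is random, condition on it, the probes being independent of the library. Probes are $P$ bases long. A hybridization site is recorded by its first base, which is one of the positions $1,\dots,N$.

**Assumption 1:** *All clones have the same length $M\ge P$.*

A clone $i$ that begins at base $a_i$ detects exactly the sites in its *window*
$$C_i=\{a_i,\dots,a_i+W-1\}\subseteq\{1,\dots,N\},\qquad W=M-P+1 .$$

**Assumption 2:** *The sites of a probe form a Poisson process with intensity $\lambda>0$ per base.*

Let $S$ be the set of positions that carry a site, and put $\theta=e^{-\lambda}$. Positions belong to $S$ independently, each with probability $1-\theta$. Hence every subset of $\{1,\dots,N\}$ has positive probability of being $S$, and for any set $A$ of positions
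$$\Pr[S\cap A=\varnothing]=\theta^{|A|}. \tag{1}$$
Set $X_i=1$ if the probe hybridizes to clone $i$, that is, if $S$ meets $C_i$. Otherwise set $X_i=0$.

**Assumption 3:** *Different probes are independent.*

**Assumption 4 (staircase):** *The clones can be numbered so that $a_1<\dots<a_n$ and $C_k\cap C_{k+1}\neq\varnothing$ for every $k<n$.*

The second condition says that neighboring clones share at least $P$ bases. Assumption 4 is thus implied by the staircase assumption of Xiong *et al.* (1996) together with their requirement that overlaps be longer than a probe. Nothing is asked of clones that are not neighbors, so both deep libraries and minimum tilings are covered.

**The mapping method:** An *order* $\pi=(i_1,\dots,i_n)$ lists each clone once. Its *links* are the $n-1$ unordered pairs $\{i_t,i_{t+1}\}$. The true order is $\tau=(1,\dots,n)$. An order and its reversal have the same links, so I call an order *false* if it is neither $\tau$ nor the reversal of $\tau$.

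In an experiment with $m\ge1$ probes, let $D_{ij}$ count the probes for which $X_i\ne X_j$. The total linking distance is
$$D(\pi)=\sum_{t=1}^{n-1}D_{i_ti_{t+1}}. \tag{2}$$
The experiment is repeated $L$ times with the same clones and fresh probes, and $\bar D_L(\pi)$ denotes the average of the $L$ values of (2). The method returns any order that minimizes $\bar D_L$.

Xiong *et al.* (1996) encode orders as $n\times n$ arrays with entries in $[0,1]$, total $n$, and at most one nonzero entry in each row and column. These arrays are exactly the permutation matrices, so their estimator is the same one.

**Theorem 1 (identifiability):** *Under Assumptions 1–4, $E[D(\pi)]>E[D(\tau)]$ for every false order $\pi$.*

The proof is given under RESULTS.

## CONSISTENCY

The method is *strongly consistent* if, with probability one, it returns only the true order or its reversal for all sufficiently large $L$. Since there are finitely many orders, this follows from Theorem 1 and the ordinary strong law.

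Theorem 1 rests on the equal length of the windows. For any pair of clones, the sizes of the union and the intersection of their windows add up to the same number. The probability that a probe misses both clones is governed by the union. The probability that both clones contain all of its sites is governed by the intersection. The two probabilities are therefore proportional. The first enters the linking distance, while the second concerns a set of consecutive clones, on which no order can beat the true one.

## METHODS

Consider one probe. It distinguishes clones $i$ and $j$ when it misses exactly one of them. By (1) and the equality $|C_i\cup C_j|=2W-|C_i\cap C_j|$,
$$\Pr[X_i\ne X_j]=2\theta^{W}-2\theta^{\,2W-|C_i\cap C_j|}. \tag{3}$$

**Definition (block of a probe):** $B=\{i: S\subseteq C_i\}$ is the set of clones that contain every site of the probe.

Both $i$ and $j$ lie in $B$ exactly when there is no site outside $C_i\cap C_j$. By (1) this has probability $\theta^{\,N-|C_i\cap C_j|}$, so (3) becomes
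$$\Pr[X_i\ne X_j]=2\theta^{W}-2\theta^{\,2W-N}\,\Pr[\,i,j\in B\,]. \tag{4}$$
Let $\ell(\pi)$ be the number of links of $\pi$ with both clones in $B$. Sum (4) over the $n-1$ links of an order and over the $m$ probes. Subtracting the result for $\tau$ from that for $\pi$ gives
$$E[D(\pi)]-E[D(\tau)]=2m\,\theta^{\,2W-N}\,E[\ell(\tau)-\ell(\pi)]. \tag{5}$$

## RESULTS

**Proof of Theorem 1:** The clones in $B$ are consecutive, because $C_i\cap C_j\subseteq C_k$ whenever $i<k<j$. No order has more than $\max(|B|-1,0)$ links inside $B$, and $\tau$ has exactly that many. Hence $\ell(\tau)\ge\ell(\pi)$ for every outcome of $S$.

A false order $\pi$ lacks some link $\{k,k+1\}$. With positive probability $S=C_k\cap C_{k+1}$. Then $S$ contains the last position of $C_k$, which lies in no earlier window, and the first position of $C_{k+1}$, which lies in no later window. So $B=\{k,k+1\}$, and $\ell(\tau)=1>0=\ell(\pi)$. The right side of (5) is therefore positive. ∎

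**Theorem 2 (strong consistency):** *Under Assumptions 1–4, with probability one there is an $L_0$ such that, for all $L\ge L_0$, the minimizers of $\bar D_L$ are exactly the true order and its reversal.*

**Proof:** The $L$ values of $D(\pi)$ are bounded, independent and identically distributed. By the strong law of large numbers, with probability one $\bar D_L(\pi)\to E[D(\pi)]$ for each of the $n!$ orders. By Theorem 1, for all large $L$ every false order then has $\bar D_L(\pi)>\bar D_L(\tau)$. The reversal of $\tau$ has the same value as $\tau$. ∎

## DISCUSSION

Theorems 1 and 2 are the identifiability and consistency theorems of Xiong *et al.* (1996, Theorems 1 and 4). The only outside result used is the strong law for bounded variables. The same argument settles several variants of the model.

**Broken staircases:** Keep $a_1<\dots<a_n$, but allow some neighboring windows to be disjoint. Then an order minimizes $E[D]$ if and only if it contains every link $\{k,k+1\}$ with $C_k\cap C_{k+1}\ne\varnothing$. Necessity is the proof of Theorem 1. For sufficiency, note that if $S\ne\varnothing$ the clones in $B$ share a position, so such an order contains every link of $\tau$ inside $B$. If $S=\varnothing$, all orders have $\ell=n-1$. The minimizers are thus the contigs, laid end to end in any sequence and orientation. In particular, for $n\ge3$ the overlap condition cannot be dropped from Theorem 1.

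**Unequal probe intensities:** Xiong *et al.* (1996) point out that the intensity may vary from probe to probe. Suppose that each probe draws its own $\lambda>0$ independently from a fixed distribution. The strict inequality of Theorem 1 holds for every $\lambda$ and hence on average. The replicates are still independent and identically distributed, so Theorem 2 also holds.

**Scoring errors:** Suppose that digits are misread independently, with false positive rate $u$ and false negative rate $v$, where $c=1-u-v>0$. Given the true digits, the recorded digits $Y_i$ are independent with means $u+cX_i$. Since $E[X_i]$ is the same for all clones, expanding $E[Y_i+Y_j-2Y_iY_j]$ gives
$$\Pr[Y_i\ne Y_j]=\text{constant}+c^2\,\Pr[X_i\ne X_j]\qquad(i\ne j).$$
The difference (5) is multiplied by $c^2$, and both theorems remain true.

**Continuous coordinates:** The windows may also be real intervals of equal length, with neighbors overlapping in positive length. Read $|A|$ as length in (1)–(5). In the proof of Theorem 1, use the event that all sites lie in $C_k\cap C_{k+1}$ and that there are sites sufficiently close to each of its two ends.

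The proof does use equal clone lengths and an intensity that is constant along the chromosome, since these make the coefficients in (4) the same for all pairs. Like the original theorem, it concerns a fixed library and an exact minimizer, and it does not address the cost of finding that minimizer.

## LITERATURE CITED

Alizadeh, F., R. M. Karp, L. A. Newberg and D. K. Weisser, 1995 Physical mapping of chromosomes: a combinatorial problem in molecular biology. Algorithmica **13**: 52–76.

Christopher, G., M. Farach and M. Trick, 1996 The structure of circular decomposable metrics, pp. 486–500 in *Algorithms, ESA '96*, Lecture Notes in Computer Science 1136. Springer, Berlin.

Cuticchia, A. J., J. Arnold and W. E. Timberlake, 1992 The use of simulated annealing in chromosome reconstruction experiments based on binary scoring. Genetics **132**: 591–601.

Fogel, F., R. Jenatton, F. Bach and A. d'Aspremont, 2013 Convex relaxations for permutation problems. arXiv:1306.4805.

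Setubal, J. C., and J. Meidanis, 1997 *Introduction to Computational Molecular Biology*. PWS, Boston.

Wilkinson, E. M., 1971 Archaeological seriation and the travelling salesman problem, in *Mathematics in the Archaeological and Historical Sciences*, edited by F. R. Hodson, D. G. Kendall and P. Tautu. Edinburgh University Press, Edinburgh.

Wu, Y., P. R. Bhat, T. J. Close and S. Lonardi, 2008 Efficient and accurate construction of genetic linkage maps from the minimum spanning tree of a graph. PLoS Genet. **4**: e1000212.

Xiong, M., 1993 As cited in Xiong *et al.* (1996).

Xiong, M., H. J. Chen, R. A. Prade, Y. Wang, J. Griffith, W. E. Timberlake and J. Arnold, 1996 On the consistency of a physical mapping method to reconstruct a chromosome *in vitro*. Genetics **142**: 267–284.
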